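# A Short Proof of the Chi–Geman Consistency Theorems for Minimum Complexity Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Least squares over a countable dense set of functions can be regularized by a complexity penalty. Assuming a strong summability condition on the penalty and a response with a finite fourth moment, Chi and Geman proved that the estimator almost surely converges in measure, and converges in $L^2$ if the penalty also charges for the moments of each function. We derive both theorems from one short lemma. The proof needs only a finite second moment of the response, and allows a smaller penalty in the $L^2$ theorem. We also show that their accompanying divergence result is false as stated, and prove it for responses with a finite moment of some order greater than two.**

***Index Terms*—Complexity regularization, consistency, maximal inequality, minimum description length, nonparametric regression.**

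## I. Introduction

A dense family of functions is rich enough to fit noise, so least squares over such a family needs a penalty. Barron and Cover [1], [2] used description length for this purpose. Chi and Geman [3] asked how closely the penalty must reflect the functions that it penalizes. For responses with a finite fourth moment, they found that a summability condition alone gives convergence in measure, and that a penalty growing with the moments of the function gives convergence in $L^2$.

Their proof of the first theorem uses three lemmas and a truncated family of functions with its own penalty. Their proof of the second repeats the main estimate with constants that depend on the function. We know of no other proof of these results.

Here both theorems follow from one observation: the risk of the estimator is asymptotically at most the noise variance, for *any* nonnegative loss that lies below the squared error and whose second moment is paid for by the penalty. Each theorem then amounts to a choice of loss, and a finite second moment of the response is enough.

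A third result in [3] asserts that a badly chosen penalty sends the norm of the estimator to infinity whenever the regression lies outside the family. We cannot prove this as stated, because it is false. We disprove it, and then prove it under the added hypothesis that $E|Y|^p<\infty$ for some $p>2$. This covers every response allowed in the two consistency theorems of [3].

Section II gives the setting and the earlier work. Section III states the results, numbered as in [3], and the Appendix proves them. Rates of convergence and density estimation are not considered.

## II. Complexity Penalties

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $X\in[0,1]$ has law $P_X$ and $EY^2<\infty$. Put

$$h(x)=E(Y\mid X=x),\qquad \xi=Y-h(X),\qquad \sigma^2=E\xi^2 .$$

Write $\|\cdot\|$ for the $L^2$ norm and $E_n$ for the average over the first $n$ observations. We abbreviate $f(X)$ to $f$.

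Let $\Gamma$ be a countable dense subset of $L^2(P_X)$, and let $L:\Gamma\to[0,\infty)$ satisfy

$$\sum_{f\in\Gamma}e^{-\epsilon L(f)}<\infty\qquad\text{for every }\epsilon>0. \tag{1}$$

This condition is unchanged when $L$ is multiplied by a positive constant. The minimum complexity estimator $\hat h_n$ is a minimizer over $\Gamma$ of

$$J_n(f)=\frac{L(f)}{n}+E_n(Y-f)^2 .$$

A minimizer exists because (1) makes each set $\{L\le c\}$ finite. Ties may be broken by any measurable rule.

Barron and Cover [1] established consistency for the corresponding density estimator. For bounded responses and uniformly bounded functions, Barron [2] bounded the regression risk when the penalty is suitably scaled. Chi and Geman [3] allowed unbounded functions and assumed $EY^4<\infty$. They proved that, almost surely, $\hat h_n\to h$ in $P_X$-measure. They obtained $L^2$ convergence when every $Ef^4$ is finite and

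$$L(f)=L_1(f)\,C_1(f)\log C_1(f),\qquad C_1(f)=(Ef^4+e)\,e^{2Ef^2}, \tag{2}$$

where $L_1$ satisfies (1).

The tools used below are known. Union bounds weighted by complexity appear in [1], [2]. From [3] we take the use of lower deviations only, clipping, the treatment of finitely many exceptional functions by the strong law, and the idea of cheaper copies with tall spikes. The exponential moment bound for nonnegative variables is the one used by Maurer [4], and the maximal inequality is a case of Ville's [5]. Haddouche and Guedj [6] and Chugg, Wang, and Ramdas [7] used Ville's inequality to bound risks at all sample sizes simultaneously. Inequality (7) below is a countable-class version of such a bound (compare [7, Corollary 4.10], arXiv numbering). Truncating the response is standard [8], and category arguments about consistency go back to Freedman [9]. No result from these papers is assumed in the proofs.

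## III. What Must the Penalty Pay For?

The setting of Section II, including (1), is in force throughout. Convergence in measure requires nothing more.

*Proposition 1:* If $EY^2<\infty$, then almost surely $\hat h_n\to h$ in $P_X$-measure.

This does not exclude tall, narrow spikes that the sample misses, and a penalty can favor them.

*Proposition 2:*

a) For $X$ uniform on $[0,1]$, there are a countable dense $\Gamma$ and an integer-valued $L$ satisfying (1) with the following property. If $E|Y|^p<\infty$ for some $p>2$, then $h\notin\Gamma$ and $\|\hat h_n\|\to\infty$ almost surely.

b) For every $X$, every countable dense $\Gamma$, and every $L$ satisfying (1), there is an $h\in L^2(P_X)\setminus\Gamma$ such that, for $Y=h(X)$,

$$\liminf_{n\to\infty}\|\hat h_n-h\|=0\quad\text{a.s.}$$

Proposition 2 of [3] claims the divergence in a) for every $Y$ with $h\notin\Gamma$. Part b) shows that no construction achieves this. The proof in [3] shows that a selected function, of index $I_n$, agrees with its spiked copy at the first $I_n$ sample points. It then uses agreement at all $n$ points.

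To exclude spikes, it is enough to charge for fourth moments.

*Proposition 3:* Suppose that $EY^2<\infty$, that $Ef^4<\infty$ for all $f\in\Gamma$, and that $L(f)/(1+Ef^4)$ satisfies (1). Then $\|\hat h_n-h\|\to0$ almost surely.

The penalty (2) qualifies, since it has $L(f)/(1+Ef^4)\ge L_1(f)$. Thus Propositions 1 and 3 contain their counterparts in [3], and the exponential and logarithmic factors in (2) can be dropped.

Three changes make the consistency proof short. First, the Borel–Cantelli lemma is applied over functions rather than sample sizes, so there is no series in $n$ to estimate. Second, we truncate the loss and leave $\Gamma$, $L$, and $\hat h_n$ alone, so one lemma serves both theorems. Third, we clip the error $f-h$ rather than $f$ and $h$ separately, so orthogonality gives convergence in measure directly.

## Appendix

Since $E(\xi\mid X)=0$, every $u\in L^2(P_X)$ satisfies

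$$E(\xi-u)^2=\sigma^2+\|u\|^2 . \tag{3}$$

Hence, by the strong law of large numbers, almost surely

$$J_n(f)\to\sigma^2+\|f-h\|^2\qquad\text{for all }f\in\Gamma. \tag{4}$$

The counterexample comes first. The consistency proofs, which start at Lemma 1, do not depend on it.

*Proof of Proposition 2a):* We give each function in a dense list two rivals, one that beats it in large samples and one that beats it in small samples.

Let $\phi(x)=x^{-1/2}/\log(e/x)$, with $\phi(0)=0$. This function lies in $L^2$ but in no $L^p$ with $p>2$. Integration over $[\delta/2,\delta]$ gives

$$\int_0^\delta\phi\,dx\ \ge\ \frac{\delta^{1/2}}{2\log(2e/\delta)} .$$

Let $f_1,f_2,\dots$ list the functions $\phi+q$, where $q$ ranges over the rational linear span of the indicators $1_{[0,\delta]}$ with $\delta\in(0,1]$ rational. The list is dense in $L^2$. Set $L(f_k)=k+1$ and $p_k=2+1/k$.

Fix $k$. Since $1-1/p_k>1/2$, there is an interval $I=[0,\delta]$, with $\delta$ small and rational, such that

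$$\int_I(2f_k-1)\,dx>2k\,\delta^{1-1/p_k}.$$

The first rival is $f_k'=f_k-1_I$, which is also in the list. Whenever

$$(E_n|Y|^{p_k})^{1/p_k}\le k, \tag{5}$$

Hölder's inequality gives

$$J_n(f_k)-J_n(f_k')\ \ge\ E_n[(2f_k-1)1_I]-2k\,(E_n1_I)^{1-1/p_k}-\frac{L(f_k')}{n}.$$

The right side involves only the $X_i$ and has a positive almost sure limit. So there is an integer $N_k\ge1$, not depending on $Y$, such that with probability at least $1-2^{-k}$ the right side is positive for all $n>N_k$.

The second rival is $g_k=f_k+A_k1_{B_k}$, where $B_k=[0,2^{-k}/N_k]$. Choose $A_k$ so large that $\|g_k\|\ge k$, avoiding the countably many values that make $g_k$ equal to some $f_j$ or an earlier $g_j$. Set $L(g_k)=k$. With probability at least $1-2^{-k}$, none of $X_1,\dots,X_{N_k}$ lies in $B_k$. In that case $J_n(g_k)<J_n(f_k)$ for all $n\le N_k$.

Let $\Gamma$ consist of all the $f_k$ and $g_k$, so that (1) holds. Suppose $E|Y|^p<\infty$ with $p>2$. Almost surely $\sup_nE_n|Y|^p<\infty$, so (5) holds for all $n$ once $k$ is large. By the Borel–Cantelli lemma, almost surely only finitely many $f_k$ are ever selected.

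Moreover, $h\in L^p$ and $\Gamma\cap L^p=\emptyset$, so $h\notin\Gamma$. By density and (4), each fixed member of $\Gamma$ is eventually beaten by one closer to $h$, and so is selected only finitely often. Thus for large $n$ we have $\hat h_n=g_{k_n}$ with $k_n\to\infty$, and $\|\hat h_n\|\ge k_n$. □

*Proof of Proposition 2b):* Fix $f\in\Gamma$ and $k\ge1$. Only finitely many $g\in\Gamma$ have $L(g)\le L(f)+1$ and $\|g-f\|>0$. By the strong law, there is an $n=n(f,k)\ge k$ such that, with probability at least $1-2^{-k}$, all of them satisfy

$$nE_n(g-f)^2>2L(f)+4 .$$

Let $Y=h(X)$, where $h$ lies in the ball $\|h-f\|^2<2^{-k}/n$. By Markov's inequality, $nE_n(h-f)^2\le1$ with probability at least $1-2^{-k}$. When both events occur,

$$L(\hat h_n)+nE_n(\hat h_n-h)^2\le nJ_n(f)\le L(f)+1 .$$

Then $L(\hat h_n)\le L(f)+1$ and $nE_n(\hat h_n-f)^2\le2(L(f)+1)+2$, which forces $\|\hat h_n-f\|=0$.

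Let $U_k$ be the union of these balls over $f\in\Gamma$. It is open and dense. Since $L^2(P_X)$ is complete and has no isolated points, Baire's theorem gives an $h\in\bigcap_kU_k$ outside the countable set $\Gamma$. For this $h$ there are integers $n_k\ge k$ with

$$P\big(\|\hat h_{n_k}-h\|^2\ge2^{-k}\big)\le2^{1-k}.$$

By the Borel–Cantelli lemma, $\|\hat h_{n_k}-h\|\to0$ almost surely. □

Propositions 1 and 3 rest on the following lemma.

*Lemma 1:* For each $f\in\Gamma$, let $Z_f$ be a measurable function of $(X,Y)$ with

$$0\le Z_f\le(Y-f)^2,\qquad EZ_f^2\le w(f),$$

where $0<w(f)<\infty$ and $L/w$ satisfies (1). Put $R(f)=EZ_f$. Then

$$\limsup_{n\to\infty}R(\hat h_n)\le\sigma^2\quad\text{a.s.}$$

*Proof:* We first recall the maximal inequality. If $S_n=W_1+\dots+W_n$ has i.i.d. steps with $Ee^{W_1}\le1$, then

$$P\Big(\sup_{n\ge0}S_n>x\Big)\le e^{-x}. \tag{6}$$

Indeed, let $u_n(x)=P(\max_{0\le j\le n}S_j>x)$. The bound $u_n(x)\le e^{-x}$ is trivial if $x<0$ or $n=0$. Otherwise $u_n(x)=Eu_{n-1}(x-W_1)\le e^{-x}$ by induction.

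Now fix $\epsilon>0$. Given $f$, put $t=2\epsilon/w(f)$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,

$$Ee^{-tZ_f}\le1-tR(f)+t\epsilon\le e^{-t(R(f)-\epsilon)} .$$

Apply (6) with $W_i=t\,(R(f)-\epsilon-Z_f(X_i,Y_i))$ and $x=tL(f)$. The probability that

$$R(f)-\epsilon\le E_nZ_f+\frac{L(f)}{n} \tag{7}$$

fails for even one $n$ is at most $e^{-2\epsilon L(f)/w(f)}$.

These bounds are summable over $f$, so almost surely only finitely many $f$ ever violate (7). By the strong law, each of those does so only finitely often. Hence, for large $n$, (7) holds for all $f$ at once. For every $g\in\Gamma$ we then have, by (4),

$$R(\hat h_n)-\epsilon\le J_n(\hat h_n)\le J_n(g)\to\sigma^2+\|g-h\|^2 .$$

Take the infimum over the dense set $\Gamma$, and let $\epsilon\to0$ along a sequence. □

*Proof of Proposition 1:* Fix an integer $M\ge1$. Let $v_f$ be $f-h$ clipped to $[-M,M]$, and set

$$Z_f=(\xi-v_f)^2\,1_{\{|\xi|\le M\}} .$$

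Clipping cannot increase the distance to a point of $[-M,M]$, so $Z_f\le(\xi-(f-h))^2=(Y-f)^2$. Also $Z_f\le4M^2$, so Lemma 1 applies with $w=16M^4$.

On $\{|\xi|>M\}$ we have $(\xi-v_f)^2\le4\xi^2$. Therefore (3) gives

$$R(f)\ge\sigma^2+\|v_f\|^2-4E\big[\xi^21_{\{|\xi|>M\}}\big].$$

Since $v_f^2\ge\min\{(f-h)^2,1\}$, the lemma yields

$$\limsup_{n\to\infty}\int\min\{(\hat h_n-h)^2,1\}\,dP_X\le4E\big[\xi^21_{\{|\xi|>M\}}\big]\quad\text{a.s.}$$

Letting $M\to\infty$ shows that the integral tends to zero almost surely, which is convergence in measure. □

*Proof of Proposition 3:* If $EY^4<\infty$, as in [3], apply Lemma 1 with $Z_f=(Y-f)^2$ and $w(f)=8(1+EY^4)(1+Ef^4)$. By (3), $R(f)=\sigma^2+\|f-h\|^2$, and the result follows.

If only $EY^2<\infty$, fix an integer $M\ge1$ and take instead

$$Z_f=\big(\min\{|Y-f|,\ M+|f|\}\big)^2,\qquad w(f)=8M^4(1+Ef^4).$$

Then $|Y-f|\le\sqrt{Z_f}+(|Y|-M)_+$. By (3), the triangle inequality in $L^2$, and Lemma 1,

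$$\limsup_{n\to\infty}\big(\sigma^2+\|\hat h_n-h\|^2\big)^{1/2}\le\sigma+\|(|Y|-M)_+\|\quad\text{a.s.}$$

The last term tends to zero as $M\to\infty$. □
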